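# Identification of Decision Trees with Relevance and Subcube Sum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown Boolean function of $n$ variables, computed by a decision tree with at most $s$ leaves, is to be identified exactly by queries about its projections. If computation is unlimited, $O(s^2\log n)$ membership and counting relevance queries suffice. We prove that no algorithm with these queries runs in polynomial time unless W[2] = FPT, however it represents its output. The exponential time hypothesis excludes time $2^{O(\log^{1+c}(n+s))}$ for some $c>0$, while time $n^{O(\log s)}$ is achievable. If the oracle reports the number of true points of a projection instead, then a deterministic polynomial-time algorithm exists. It outputs a linear combination of conjunctions.

The lower bound construction also shows that, unless W[2] = FPT, the smallest tree equivalent to a given tree with $M$ leaves cannot be approximated within a factor of $M^{1-\varepsilon}$ in polynomial time. Under the randomized form of this assumption, decision trees are not PAC learnable by decision trees in polynomial time under arbitrary distributions, even with membership queries.

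**Keywords:** query learning, exact identification, decision tree, relevant variable, subcube sum, hardness of approximation.

## 1 Introduction

We study the time needed for exact identification of a decision tree when the learner may ask about projections of the target function $f$. Besides membership queries (MQ), which return single values of $f$, we consider three requests concerning the projection $f_p$ obtained from a partial assignment $p$:

- (RQ) decide whether a specified variable is relevant to $f_p$;
- (CRQ) report the number of variables relevant to $f_p$;
- (SUM) report the number $S(f_p)$ of true points of $f_p$.

*Relevance queries* (RQ) and *counting relevance queries* (CRQ) come from the work of Chistikov [8], and *subcube sum queries* (SUM) from that of Voronenko [22]. With any of the three, read-once functions can be identified in polynomial time. For a read-once function, the number of irrelevant variables is the exponent of the largest power of two dividing $S(f)$. The algorithm of [8], which makes $O(n\log^2 n)$ queries, thus uses very little of the information in the sums. We show that for decision trees the remaining information separates polynomial from superpolynomial time.

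We obtain four results for trees with $n$ variables and at most $s$ leaves. No bound on depth is assumed.

1. Identification is possible with $O(s^2\log n)$ queries MQ and CRQ and unlimited computation. A second algorithm with these queries runs in time $n^{O(\log s)}$ (Theorem 1).
2. Unless W[2] = FPT, polynomial time is impossible, even if the oracle lists all relevant variables of a projection and the output may take any form. Under the exponential time hypothesis (ETH), time $2^{O(\log^{1+c}(n+s))}$ is impossible for an absolute constant $c>0$ (Theorem 2).
3. Unless W[2] = FPT, minimization of a given tree with $M$ leaves has no polynomial-time approximation with ratio $M^{1-\varepsilon}$, for any fixed $\varepsilon>0$. The time lower bounds in item 2 also hold for distribution-free PAC learning with queries when the hypothesis is a decision tree of any size (Theorem 3).
4. With sum queries, decision trees are identified in deterministic polynomial time, and so are all disjoint DNFs. The output is a linear combination of conjunctions (Theorem 4).

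For randomized algorithms, including PAC learners, the lower bounds use the randomized forms of the two hypotheses.

Membership queries alone cannot identify decision trees efficiently, since a tree with $n+1$ leaves can have a single true point. They do suffice for trees of logarithmic depth and for approximation under the uniform distribution [17, 5]. For exact identification of general trees, the polynomial-time algorithms of Bshouty [4] and of Beimel et al. [2] use equivalence queries. Chistikov and Voronenko [9] proposed simulating such queries by asking whether projections are constant, and carried this out for read-once functions. Theorems 2 and 4 settle the corresponding question for decision trees, under the stated assumptions. Sums can replace equivalence queries in polynomial time, whereas constancy and relevance tests cannot.

The closest predecessors of Theorem 3 are as follows. Sieling [21] proved that minimizing a given decision tree is NP-hard to approximate within any constant factor. Superpolynomial lower bounds for learning trees by trees from random examples were derived from covering problems by Alekhnovich et al. [1] and by Koch, Strassle and Tan [14]. Those reductions do not give the learner membership queries. With membership queries, Koch, Strassle and Tan proved NP-hardness when the hypothesis must have optimal size [15], or size within a constant factor of it [16]. Our assumptions are stronger than P ≠ NP, but we obtain the best possible exponent in the approximation ratio and exclude hypotheses of every polynomial size.

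All the lower bounds come from one construction. To a set system with cover number $\tau$ we associate an explicit, everywhere defined function whose smallest tree has $2^{\tau}$ leaves, up to a polynomial factor. Moreover, no free variable of this function becomes irrelevant until about $\tau$ variables are fixed. The construction builds on the Sink function of Chattopadhyay, Mande and Sherif [7], which has a short disjoint DNF but only large trees (see [6]). We let the players of its tournament be overlapping sets, and add address variables to control relevance.

## 2 Preliminaries

A *partial assignment* $p$ fixes some of the variables $x_1,\dots,x_n$. We denote their number by $|p|$ and call the other variables *free*. The vectors agreeing with $p$ form the *subcube* of $p$, and the *projection* $f_p$ is the resulting function of the free variables. An *edge in direction* $x_j$ is a pair of vectors differing only in $x_j$. A variable is *relevant* to a function if the function takes both values on some edge in its direction. The set of relevant variables is $R(f)$, and the number of true points is $S(f)$. Logarithms are to base 2.

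A *decision tree* tests variables at internal nodes and has constants at leaves. No variable is tested twice on a path, so each leaf corresponds to a partial assignment. Passing to a projection does not increase the number of leaves needed. Changing a function at one point increases it by at most $n$.

A DNF is *disjoint* if no vector satisfies two of its conjunctions. The leaves labeled 1 in a decision tree give a disjoint DNF.

**Claim 1.** *For a function given by a disjoint DNF, both $S(f_p)$ and $R(f_p)$ can be computed in polynomial time.*

*Proof.* A projection of a disjoint DNF is a disjoint DNF, and its true points can be counted term by term. Expanding the conjunction of two disjoint DNFs gives another one. Hence we can test whether $g=g'$ by checking $S(g)=S(g')=S(g\wedge g')$. Apply this test to the two projections obtained by fixing a free variable. ∎

An identification algorithm receives $n,s\ge2$ and outputs a description that determines the target function uniquely. A randomized algorithm must succeed with probability at least $2/3$ on every target.

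A *set system* is a finite set $U$ together with a family $\mathcal F$ of subsets whose union is $U$. Its *size* is $N=|U|+|\mathcal F|$. Its *cover number* $\tau$ is the least number of members of $\mathcal F$ with union $U$. We assume $|U|\ge3$, as smaller systems are trivial.

We use two standard hypotheses. The first, W[2] ≠ FPT, says that $\tau\le k$ cannot be decided in time $\varphi(k)N^{O(1)}$ for any computable $\varphi$. The second, ETH, is used in the following form [13]: satisfiability of 3-CNFs with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$. *Whenever a lower bound is applied to randomized algorithms, the corresponding hypothesis is assumed for randomized algorithms too.*

## 3 Relevance queries: upper bounds

Both algorithms in this section adapt known methods. The first uses halving for a class closed under projections, in the spirit of Hellerstein et al. [12]. The second is the recursion of Ehrenfeucht and Haussler [11], with queries in place of a sample. They use CRQ only to decide whether a projection is constant, which can also be done with at most $n$ queries RQ.

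**Theorem 1.** *Decision trees with $n$ variables and at most $s$ leaves can be identified deterministically with membership and counting relevance queries*

*(a) using $O(s^2\log n)$ queries and unlimited computation;*

*(b) in time $n^{O(\log s)}$.*

*Proof.* (a) If $g$ has a known tree with at most $s$ leaves, then the equality $f_p=g$ can be tested with $2s$ queries. For each leaf, we check that $f_p$ is constant on it and request one value.

Maintain a set $V$ of candidate functions containing $f$. Initially $|V|\le(n+3)^{2s}$. A *prefix* is an assignment to $x_1,\dots,x_i$ for some $i\ge0$. Call a prefix *settled* if it induces the same projection on more than two thirds of the members of $V$. While $|V|\ge2$, the empty prefix is not settled. Take a longest unsettled prefix $p$.

If $|p|=n$, one membership query determines $f_p$. Otherwise, both extensions of $p$ by the next variable are settled, and we test whether $f$ has the majority projection at each. A failed test eliminates more than two thirds of $V$. Two successful tests determine $f_p$. Whenever $f_p$ is determined, at most two thirds of $V$ remain, since $p$ is unsettled. Thus $O(s\log n)$ rounds of at most $4s$ queries suffice.

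(b) The *rank* of a leaf is 0. The rank of a tree is the larger of the ranks of its two subtrees, plus one if these are equal. A tree with $s$ leaves has rank at most $\log s$, and projections do not increase rank [11].

Define a procedure $P(p,t)$. If $f_p$ is constant, it returns the appropriate leaf. Otherwise, if $t=0$, it fails. If $t>0$, it tries $P(p\cup\{x\leftarrow\sigma\},t-1)$ for all free $x$ and both $\sigma$. At the first success it calls $P(p\cup\{x\leftarrow\overline\sigma\},t)$ and joins the two trees. It fails if this last call fails or no trial succeeds.

Every returned tree is correct. Suppose a nonconstant $f_p$ has a tree of rank at most $t$. One subtree of the root has rank at most $t-1$, so by induction some trial succeeds. The last call succeeds as well, because every projection of $f_p$ has a tree of rank at most $t$.

With $d$ free variables, the number of calls satisfies $C(0,t)=C(d,0)=1$ and
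$$C(d,t)\le1+2d\,C(d-1,t-1)+C(d-1,t).$$
By induction $C(d,t)\le(d+1)^{2t}$. It remains to run $P(\emptyset,\lfloor\log s\rfloor)$. ∎

## 4 Lower bounds: overview

We shall show that a fast identification algorithm must display a small set cover in one of its queries. The argument rests on two lemmas, proved in Sections 5 and 6.

**Lemma 1.** *Given a set system with $m$ elements and cover number $\tau$, one can construct in polynomial time a disjoint DNF $h$, on some number $n$ of variables, with the following properties.*

*(a) From a cover by $k$ sets one can build, in time polynomial in $2^k$ and $n$, a tree for $h$ with at most $5\cdot2^kmn$ leaves.*

*(b) There is a class of partial assignments, called covering, which is recognizable in polynomial time and includes all total assignments. Every covering $p$ has $|p|\ge\tau-2$. If $p$ is not covering and $f$ differs from $h$ in at most one point, then all free variables are relevant to $f_p$.*

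*(c) There is an explicit mixture $\mu$ of $m+1$ uniform distributions on subcubes such that every tree with at most $2^{\tau/2-2}$ leaves disagrees with $h$ with $\mu$-probability at least $1/(4m)$.*

By (b), every leaf of a tree for $h$ is covering. Hence *every tree for $h$ has at least $2^{\tau-2}$ leaves.*

Let $\mathrm{Gap}(\rho)$ be the following problem. Given a set system of size $N$ and an integer $k\ge\log N$, distinguish the case $\tau\le k$ from the case $\tau>\rho k$. Here $\rho\ge1$ may depend on $k$.

**Lemma 2.** *(a) If W[2] ≠ FPT, then for no constant $\rho$ can $\mathrm{Gap}(\rho)$ be solved in time $2^{O(k)}$.*

*(b) There is an absolute constant $\beta>0$ such that, under ETH, $\mathrm{Gap}(k^\beta)$ cannot be solved in time $2^{O(k^{1+\beta})}$.*

Put $c=\beta/2$.

**Theorem 2.** *Consider algorithms that identify all decision trees with $n$ variables and at most $s$ leaves, using membership queries and queries that return the whole set $R(f_p)$. The output may have any representation.*

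*(a) If W[2] ≠ FPT, no such algorithm runs in time polynomial in $n+s$.*

*(b) Under ETH, no such algorithm runs in time $2^{O(\log^{1+c}(n+s))}$.*

*Proof.* Suppose that $\mathcal A$ is such an algorithm. Given an instance of the gap problem, construct $h$ by Lemma 1 and put $s=6\cdot2^kmn$. Since $N\le2^k$, we have $n+s=2^{O(k)}$. Let $T$ be the assumed time bound for these $n$ and $s$.

Run $\mathcal A$ for $T$ steps, answering its queries according to $h$ by Claim 1. Accept if it makes a query whose assignment $p$ is covering and satisfies $|p|\le\log(6T)$. By Lemma 1(b), we never accept when $\tau>\log(6T)+2$.

Now suppose that $\tau\le k$. Choose $a\in\{0,1\}^n$ uniformly, and let $h^a$ differ from $h$ exactly at $a$. By Lemma 1(a), both functions have trees with at most $s$ leaves. Run $\mathcal A$ on both with the same random bits. With probability at least $1/3$ both outputs are correct, and then the runs differ.

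Consider the first query on which the answers differ. It occurs in the run on $h$, and its subcube contains $a$. By Lemma 1(b), its assignment is covering. If the run on $h$ does not lead to acceptance, each of its covering queries contains $a$ with probability at most $1/(6T)$. Therefore
$$\frac13\le\Pr[\text{accept}]+T\cdot\frac1{6T}.$$
We accept with probability at least $1/6$, which repetition raises to $2/3$. If $\mathcal A$ is deterministic, we accept with certainty.

The procedure takes time polynomial in $T$ and $2^k$. In case (a), $\log(6T)+2\le\rho k$ for a constant $\rho$ depending only on $\mathcal A$, which contradicts Lemma 2(a). In case (b), $\log(6T)+2=O(k^{1+\beta/2})$. This is at most $k^{1+\beta}$ for all but finitely many instances, which contradicts Lemma 2(b). ∎

If the output is required to be a tree, the same function is hard even when it is given explicitly. A *PAC learner* receives $n$, $s$, an accuracy $\varepsilon$, and labeled examples from an arbitrary distribution. With probability at least $2/3$, it must output a hypothesis whose error under that distribution is at most $\varepsilon$.

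**Theorem 3.** *(a) Assume W[2] ≠ FPT and fix $0<\varepsilon<1$. No polynomial-time algorithm transforms every tree with $M$ leaves into an equivalent tree whose number of leaves is within a factor of $M^{1-\varepsilon}$ of the minimum.*

*(b) Consider PAC learners for decision trees that may use MQ, RQ, CRQ and SUM, and output a decision tree of any size. Under the randomized form of W[2] ≠ FPT, none runs in time polynomial in $n+s+1/\varepsilon$. Under randomized ETH, none runs in time $2^{O(\log^{1+c}(n+s+1/\varepsilon))}$.*

*Proof.* (a) Take an instance of $\mathrm{Gap}(\rho)$ for a large integer constant $\rho$, and put $t=\rho k$. Form a new system on $U\times\{1,\dots,t\}$, with the sets $F\times\{1,\dots,t\}$ for $F\in\mathcal F$ and the $t$ layers $U\times\{j\}$. A cover that omits a layer needs at least $\tau$ sets of the first kind. Hence the new cover number is $\min\{\tau,t\}$.

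Apply Lemma 1 to the new system. From the cover by layers, build a tree for $h$ with $M\le5\cdot2^tmn$ leaves, and give it to the supposed algorithm. If $\tau>t$, the result has at least $2^{t-2}$ leaves. If $\tau\le k$, it has at most
$$M^{1-\varepsilon}\cdot5\cdot2^kmn\le(5mn)^2\,2^{k+(1-\varepsilon)t}$$
leaves. We have $\log(5mn)=O(k+\log\rho)$ with an absolute constant. For $\rho$ large enough in terms of $\varepsilon$, the second bound is therefore less than $2^{t-2}$. This solves $\mathrm{Gap}(\rho)$ in time $2^{O(k)}$, contrary to Lemma 2(a).

(b) Given an instance of the gap problem, run the learner on $h$ and $\mu$ with $s=5\cdot2^kmn$ and $\varepsilon=1/(5m)$. Stop it at its time bound $T$. Accept if it has output a tree with error at most $\varepsilon$. This error can be computed exactly by counting, as in Claim 1.

If $\tau\le k$, we accept with probability at least $2/3$. The output has at most $T$ leaves, so by Lemma 1(c) we never accept if $\tau\ge2\log T+4$. Since $n+s+1/\varepsilon=2^{O(k)}$, Lemma 2 applies as in the proof of Theorem 2. ∎

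## 5 Proof of Lemma 1

Add all singletons to the family. This does not change $\tau$. Denote the resulting sets by $F_1,\dots,F_q$, and give the elements of $U$ distinct binary codes of length $b=\lceil\log m\rceil$. There are three kinds of variables:

1. a *match variable* $z_{ij}$ for each ordered pair of distinct indices $i,j\le q$;
2. a *name word* $w_i$ of $b$ variables for each set $F_i$;
3. an *address word* $y_u$ of $\lambda$ variables for each element $u$.

Here $\lambda$ is the least positive integer with $2^\lambda>q(q-1)+qb+m\lambda$. The right-hand side is the total number $n$ of variables. Thus $n<2^\lambda\le2n$ and $n=O(q^2)$.

Enumerate all the variables as $x_1,\dots,x_n$. For $j=0$ and for $j>n$, let $x_j$ denote the constant 1. We read each $y_u$ as an integer in binary.

For $u\in U$, let $K_u$ be the conjunction of literals expressing the conditions
$$
\begin{aligned}
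z_{ij}&=1&&\text{whenever }u\in F_i\setminus F_j,\\
z_{ij}&=0&&\text{whenever }u\in F_j\setminus F_i,\\
w_i&=\text{the code of }u&&\text{whenever }u\in F_i.
\end{aligned}
$$
Define
$$h=\bigvee_{u\in U}\bigl(K_u\wedge x_{y_u}\bigr).$$

**Claim 2.** *If $u\ne v$, then a vector satisfying $K_u$ and a vector satisfying $K_v$ differ in at least two positions.*

*Proof.* Take $F_i=\{u\}$ and $F_j=\{v\}$. The two conjunctions prescribe opposite values to $z_{ij}$, and also to $z_{ji}$. ∎

It follows that the satisfiable conjunctions among $K_u\wedge[y_u=j]\wedge x_j$ form a disjoint DNF for $h$. It has at most $2mn$ terms and can be written down in polynomial time.

**Claim 3.** *A cover by $k$ sets yields a tree for $h$ with at most $5\cdot2^kmn$ leaves.*

*Proof.* The tree first holds a tournament among the sets of the cover. The first set is the initial champion, and the others challenge in turn. When $F_j$ challenges the champion $F_i$, the tree reads $z_{ij}$. If the value is 1, then $F_i$ remains champion. Otherwise $F_j$ replaces it.

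In either case, the value read falsifies $K_u$ for every $u$ that belongs to the loser but not to the winner. This maintains the following invariant: if $u$ lies in a set that has already entered the tournament and $K_u$ is not yet falsified, then $u$ lies in the champion. After $k-1$ matches all sets of the cover have entered. So only elements $u$ of the final champion $F_i$ can have $K_u=1$.

Next the tree reads $w_i$. If this is not the code of an element of $F_i$, it outputs 0. Otherwise a single candidate $u$ remains. The tree checks the unread literals of $K_u$ one at a time and outputs 0 at the first violation. If all hold, it reads $y_u$ and outputs $x_{y_u}$, reading that variable if necessary.

The number of leaves is at most
$$2^{k-1}\cdot2^b\cdot(n+2\cdot2^\lambda)\le5\cdot2^kmn.\qquad∎$$

The construction is explicit, so part (a) follows.

Say that a substitution $x\leftarrow\sigma$ *blocks* an element $u$ if it falsifies a literal of $K_u$ or if $x$ belongs to $y_u$. Call $p$ *covering* if its substitutions block all but at most two elements of $U$. This can be checked in polynomial time, and every total assignment is covering.

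**Claim 4.** *The elements blocked by one substitution lie in a single set of the family. Hence every covering $p$ has $|p|\ge\tau-2$.*

*Proof.* The substitution $z_{ij}\leftarrow0$ blocks $F_i\setminus F_j$, and $z_{ij}\leftarrow1$ blocks $F_j\setminus F_i$. Fixing a bit of $w_i$ blocks a subset of $F_i$. Fixing a bit of $y_u$ blocks only $u$. So a covering $p$ gives a cover by at most $|p|$ sets and two singletons. ∎

**Claim 5.** *If $p$ is not covering and $x_j$ is free, then the subcube of $p$ contains two disjoint edges in direction $x_j$ on each of which $h$ takes both values.*

*Proof.* At least three elements are unblocked, and $x_j$ belongs to at most one address word. So at least two unblocked elements $u$ have $x_j\notin y_u$. For each of them, extend $p$ to a vector satisfying $K_u$. The word $y_u$ is entirely free and does not occur in $K_u$, so we may choose its value.

If $x_j$ does not occur in $K_u$, put $y_u=j$. Then $K_u$ holds at both ends of the edge in direction $x_j$, and $h=x_j$ on this edge.

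If $x_j$ occurs in $K_u$, put $y_u=0$. Then $h=1$ at the chosen vector. Changing $x_j$ falsifies $K_u$, and by Claim 2 it cannot satisfy another $K_v$. Hence $h=0$ at the other end.

By Claim 2, the edges obtained from different elements are distinct. Distinct edges in the same direction are disjoint. ∎

A change of $h$ at one point leaves one of these two edges intact. This proves part (b).

For part (c), let $Q_u$ be the subcube defined by $K_u=1$ and $y_u=0$. Note that $h=1$ on $Q_u$. Let $\mu$ give weight $1/2$ to the uniform distribution on $\{0,1\}^n$, and weight $1/(2m)$ to the uniform distribution on each $Q_u$.

Consider a tree with at most $2^{\tau/2-2}$ leaves. Call a leaf $p$ *shallow* if $|p|<\tau/2$. The other leaves occupy at most a quarter of the cube. So if $\alpha_0$ and $\alpha_1$ are the fractions of the cube occupied by shallow leaves labeled 0 and 1, then $\alpha_0+\alpha_1\ge3/4$.

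Take a shallow leaf $p$. By Claim 4, the elements that can be blocked by either value of a variable fixed in $p$ lie in at most $2|p|<\tau$ sets. Hence for some $u$, no variable of $K_u$ or $y_u$ is fixed by $p$. The leaf then contains a $2^{-|p|}$ fraction of $Q_u$. Thus the shallow leaves labeled 0 contribute error at least $\alpha_0/(2m)$.

Each $K_u$ has at least $2(m-1)$ literals, so the true points of $h$ occupy a fraction at most $m\,4^{1-m}\le1/4$ of the cube. The total error is therefore at least
$$\frac{\alpha_0}{2m}+\frac12\max\Bigl\{0,\ \alpha_1-\frac14\Bigr\}\ge\frac{\alpha_0+\alpha_1-1/4}{2m}\ge\frac1{4m}.$$
Lemma 1 is proved.

## 6 Proof of Lemma 2

We rescale two known hardness results. Both reductions are deterministic, so they apply equally to randomized algorithms.

**Claim 6** (Lin, Ren, Sun and Wang [18]). *For every constant $\rho\ge1$, distinguishing set systems with $\tau\le k$ from those with $\tau>\rho k$ is W[2]-hard with parameter $k$.*

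Suppose that $\mathrm{Gap}(\rho)$ is solvable in time $2^{O(k)}$, and take an instance of the problem in Claim 6 with $N$ sufficiently large. If $k\ge\log N$, run the algorithm directly. Otherwise take $t=\lceil2\log N/k\rceil$ disjoint copies of the system. The new size is $tN\le N^2$, the new cover number is $t\tau$, and
$$2\log N\le tk\le3\log N.$$
With parameter $tk$, this is an instance of $\mathrm{Gap}(\rho)$, and it is solved in time $N^{O(1)}$. Hence W[2] = FPT, which proves part (a).

For part (b), recall that a *label cover instance* consists of a bipartite multigraph $(V_1,V_2,E)$, alphabets $\Sigma_1,\Sigma_2$, and a partial map $\pi_e\colon\Sigma_1\to\Sigma_2$ for each edge. A labeling gives each vertex of $V_i$ a letter of $\Sigma_i$. It *satisfies* an edge $e=(v_1,v_2)$ if $\pi_e$ takes the label of $v_1$ to the label of $v_2$. We may assume that no vertex is isolated.

**Claim 7** (Moshkovitz and Raz [20]). *There are constants $C,\eta>0$ such that, for $\ell^{-\eta}\le\varepsilon\le1/2$, a 3-CNF with $\ell$ clauses can be transformed into a label cover instance with*
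$$|E|\le\ell^{1+o(1)}\varepsilon^{-C},\qquad\log|\Sigma_1|\le\varepsilon^{-C},\qquad|\Sigma_2|\le\varepsilon^{-C}.$$
*The time is polynomial in $\ell$, $|E|$ and the alphabet sizes. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\varepsilon$ fraction of them.*

Put $\rho=\lceil\ell^\beta\rceil$ and $\varepsilon=1/(2\rho^2)$. Choose $0<\beta\le1/2$ so small that, for large $\ell$, Claim 7 applies and gives
$$|E|\le\ell^{1.1},\qquad\log|\Sigma_1|\le\ell^{0.05},\qquad|\Sigma_2|\le\ell^{0.05}.$$
By repeating all edges equally often, arrange that $\ell^{1.1}\le|E|\le2\ell^{1.1}$.

We now use the reduction of Lund and Yannakakis [19], with one copy of each vertex for every incident edge. The elements are the tuples $(e,e_1,e_2,Z)$, where $e=(v_1,v_2)$ is an edge, $e_i$ is an edge incident to $v_i$, and $Z\subseteq\Sigma_2$. For $e'\in E$, $\sigma_1\in\Sigma_1$ and $\sigma_2\in\Sigma_2$, take the sets
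$$
\begin{aligned}
G_1(e',\sigma_1)&=\{(e,e_1,e_2,Z): e_1=e',\ \pi_e(\sigma_1)\text{ is defined and lies outside }Z\},\\
G_2(e',\sigma_2)&=\{(e,e_1,e_2,Z): e_2=e',\ \sigma_2\in Z\}.
\end{aligned}
$$

**Claim 8.** *If the formula is satisfiable, some $2|E|$ of these sets form a cover. Otherwise there is no cover by at most $2\rho|E|$ of them.*

*Proof.* Given a labeling that satisfies all edges, take for each $e'$ the two sets indexed by $e'$ and the labels of its ends. Consider a tuple $(e,e_1,e_2,Z)$ with $e=(v_1,v_2)$. It is covered by a set $G_2$ if the label of $v_2$ is in $Z$, and by a set $G_1$ otherwise.

Conversely, take a cover by at most $2\rho|E|$ sets. For $v\in V_i$, choose an incident edge $e(v)$ for which the cover has the fewest sets $G_i(e(v),\sigma)$. Let $\Lambda(v)$ be the set of the corresponding letters $\sigma$. Then
$$\sum_{(v_1,v_2)\in E}\bigl(|\Lambda(v_1)|+|\Lambda(v_2)|\bigr)=\sum_v\deg(v)\,|\Lambda(v)|\le2\rho|E|.$$

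For an edge $e=(v_1,v_2)$, the tuple $(e,e(v_1),e(v_2),\Lambda(v_2))$ lies in no set $G_2$ of the cover. So it lies in a set $G_1$ of the cover, which need not be informative by itself. Instead, consider the tuple with
$$Z=\{\pi_e(\sigma):\sigma\in\Lambda(v_1),\ \pi_e(\sigma)\text{ is defined}\}$$
in the last position. By definition it lies in no set $G_1$ of the cover. Hence it lies in a set $G_2(e(v_2),\sigma_2)$ with $\sigma_2\in\Lambda(v_2)\cap Z$. Only this second tuple is used below.[^1] It shows that some pair of letters in $\Lambda(v_1)\times\Lambda(v_2)$ satisfies $e$.

Label each $v$ independently by a uniformly random member of $\Lambda(v)$. The edge $e$ is satisfied with probability at least
$$\frac1{|\Lambda(v_1)|\,|\Lambda(v_2)|}\ge\frac4{(|\Lambda(v_1)|+|\Lambda(v_2)|)^2}.$$
By convexity, the expected fraction of satisfied edges is at least $1/\rho^2>\varepsilon$. So the formula is satisfiable. ∎

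[^1]: The first tuple should have $\Sigma_2\setminus\Lambda(v_2)$ in its last position for the assertion about it to hold. The proof does not depend on it.

If the union of all the sets misses an element, the formula is unsatisfiable and we are done. Otherwise, replace the family by all unions of at most $t=\lceil\sqrt\ell\,\rceil$ of its members. This changes the cover number from $\tau$ to $\lceil\tau/t\rceil$. The new system has size $N=2^{O(\ell^{0.55})}$ and is constructed in time $2^{O(\ell^{0.55})}$.

Put $k=\lceil2|E|/t\rceil=\Theta(\ell^{0.6})$. For large $\ell$ we have $k\ge\log N$. A satisfiable formula gives cover number at most $k$. An unsatisfiable one gives cover number greater than
$$2\rho|E|/t\ge\rho k/2\ge k^{1+\beta}.$$
Since $k^{1+\beta}=O(\ell^{0.9})$, an algorithm for $\mathrm{Gap}(k^\beta)$ with time $2^{O(k^{1+\beta})}$ would refute ETH. Lemma 2 is proved.

## 7 Sum queries: polynomial algorithm

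By Theorem 3, we should not expect a fast algorithm to output a tree. We use *expressions* $\sum_jc_jK_j$, where the $c_j$ are rational and the $K_j$ are conjunctions of literals, possibly empty. These are called generalized polynomials in [6].

Let $L(f)$ be the least number of terms in an expression for $f$ with coefficients $\pm1$, repetitions allowed. A tree with $s$ leaves or a disjoint DNF with $s$ terms gives $L(f)\le s$. Also, $L(f_p)\le L(f)$ for every $p$.

Write $\langle g,g'\rangle=\sum_xg(x)g'(x)$. For a conjunction $K$ of free variables, $\langle f_p,K\rangle$ is the answer to one sum query.

**Claim 9.** *Given an expression $g=\sum_jc_jK_j$ with $B$ terms, the equality $f_p=g$ can be tested in polynomial time with $B+1$ sum queries.*

*Proof.* Since $f_p$ is Boolean,
$$\langle f_p-g,\,f_p-g\rangle=S(f_p)-2\sum_jc_j\langle f_p,K_j\rangle+\sum_{i,j}c_ic_j\langle K_i,K_j\rangle.$$
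The last sum needs no queries. The left-hand side vanishes exactly when $f_p=g$. ∎

The difficulty is to keep expressions short as they are combined. We use the classical Shannon and Davio expansions [10], with a norm deciding which one to apply at each step.

**Lemma 3.** *There is a deterministic subroutine $\mathcal C$ that receives an expression for a function $g$ of at most $n$ variables and an integer $B$. In time polynomial in $n$, $B$ and the input length, it returns an expression for $g$ with at most $B$ terms or fails. If $g$ is Boolean and $B\ge L(g)^{3.42}$, it succeeds, and the coefficients are integers of absolute value at most $2^n$.*

*Proof.* Let $g$ be a function of $d$ ordered variables, the first being $x$. Put $D_0g=g_{x\leftarrow0}$, $D_1g=g_{x\leftarrow1}$ and $D_2g=D_1g-D_0g$. Any two of these determine $g$:
$$g=\overline x\,D_0g+x\,D_1g=D_0g+x\,D_2g=D_1g-\overline x\,D_2g.\tag{1}$$
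Applying one operator for each variable in turn produces a number. Define
$$\Phi(g)=2^{-d}\sum_{z\in\{0,1,2\}^d}(D_{z_d}\cdots D_{z_1}g)^2.$$
These numbers depend linearly on $g$ and include all its values. So $\sqrt\Phi$ is a Euclidean norm, and for $d\ge1$,
$$\Phi(g)=\tfrac12\bigl(\Phi(D_0g)+\Phi(D_1g)+\Phi(D_2g)\bigr).\tag{2}$$

The three operators send the factors $x$, $\overline x$ and $1$ to the vectors $(0,1,1)$, $(1,0,-1)$ and $(1,1,0)$. The inner product of two conjunctions associated with $\Phi$ is thus a product of $d$ halved inner products of such vectors. Hence $\Phi$ can be computed from an expression in polynomial time. Every conjunction has norm 1, so $\Phi(g)\le L(g)^2$ for Boolean $g$.

The subroutine is recursive. If $\Phi(g)=0$, it produces no terms. Otherwise, if $d=0$, it produces the constant $g$. In the remaining case it discards a function $D_ig$ with the largest value of $\Phi$, processes the other two, and combines the results by (1). The whole computation stops with failure as soon as $B+1$ terms have been produced.

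Every completed call on a nonzero function produces a term, so there are $O(nB)$ calls. Their arguments arise from the input expression by deleting terms, deleting literals and changing signs. This proves the time bound.

Let $\gamma=1/\log(3/2)<1.71$, so that $2^{1/\gamma}=3/2$. We show by induction on $d$ that an integer-valued $g$ yields at most $\Phi(g)^\gamma$ terms. This is clear for $d=0$ and for $g=0$. Otherwise, let $a_1\le a_2\le a_3$ be the three values $\Phi(D_ig)$. The triangle inequality in the $\gamma$-norm, applied to $(a_1,a_2)=(a_1,a_1)+(0,a_2-a_1)$, gives
$$(a_1^\gamma+a_2^\gamma)^{1/\gamma}\le\tfrac32a_1+(a_2-a_1)\le\tfrac12(a_1+a_2+a_3)=\Phi(g),$$
where the last equality is (2). This completes the induction.

A Boolean $g$ therefore yields at most $L(g)^{2\gamma}\le L(g)^{3.42}$ terms. Each coefficient has the form $\pm D_{z_d}\cdots D_{z_1}g$, a signed sum of at most $2^d$ values of $g$. ∎

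The identification algorithm is given in Fig. 1. As in the learning of multiplicity automata [2], it builds a basis for the projections at each level. For $0\le i<n$, it keeps a list $\mathcal L_i$ of projections induced by assignments to $x_1,\dots,x_i$. All lists are initially empty, and $\mathcal C$ is always run with $B=\lceil s^{3.42}\rceil$.

**Fig. 1.** Procedure $\mathcal I(p)$, where $p$ assigns $x_1,\dots,x_i$

> 1. If $i=n$, query and return $S(f_p)$.
> 2. Let $\mathcal L_i=(g_1,\dots,g_t)$. Among the conjunctions in their expressions, choose $K_1,\dots,K_t$ for which the matrix $(\langle g_a,K_b\rangle)$ is nonsingular.
> 3. Query all $\langle f_p,K_b\rangle$. Find the linear combination $g$ of $g_1,\dots,g_t$ with $\langle g,K_b\rangle=\langle f_p,K_b\rangle$ for every $b$. If $t=0$, take $g=0$.
> 4. Run $\mathcal C$ on $g$. If it succeeds, test the resulting expression by Claim 9, and return it if it equals $f_p$.
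> 5. Otherwise, compute
> $$\overline x_{i+1}\cdot\mathcal I(p\cup\{x_{i+1}\leftarrow0\})+x_{i+1}\cdot\mathcal I(p\cup\{x_{i+1}\leftarrow1\}).$$
> Run $\mathcal C$ on this expression, append the result to $\mathcal L_i$, and return it.

**Theorem 4.** *Let $f$ be a Boolean function of $n$ variables with $L(f)\le s$, for example a decision tree with $s$ leaves or a disjoint DNF with $s$ terms. The deterministic procedure $\mathcal I(\emptyset)$ returns an expression for $f$ with at most $\lceil s^{3.42}\rceil$ terms. It makes $O(ns^{4.42})$ sum queries and runs in time polynomial in $n$ and $s$.*

*Proof.* We show that every call returns an expression for $f_p$ and that each list remains linearly independent.

Step 2 is possible. Indeed, a combination of $g_1,\dots,g_t$ orthogonal to all their conjunctions is orthogonal to itself, and so is zero. The matrix of inner products with all these conjunctions thus has rank $t$, and Gaussian elimination selects $t$ independent columns.

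An expression returned on step 4 is correct by Claim 9. The expression formed on step 5 is correct by induction, and $\mathcal C$ succeeds on it because $L(f_p)\le s$.

If $f_p$ lies in the span of $\mathcal L_i$, then step 3 finds $g=f_p$, and the call ends on step 4. So step 5 is reached only when $f_p$ is outside this span. Its recursive calls change only lists with larger indices, and independence is preserved.

Fix an expression for $f$ with at most $s$ terms, and delete the literals of $x_1,\dots,x_i$ from its conjunctions. The resulting conjunctions span a space containing every projection at level $i$. Hence $|\mathcal L_i|\le s$. Step 5 is therefore executed at most $ns$ times, and there are at most $2ns+1$ calls. Each makes at most $s+B+1$ queries of its own, which gives the stated bound.

Stored expressions have at most $B$ terms, with integer coefficients of absolute value at most $2^n$. The linear systems have order at most $s$ and integer entries between 0 and $2^n$. All computations thus take polynomial time. ∎

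**Remark.** The function $h$ of Lemma 1 is a short disjoint DNF, so sum queries identify it quickly whatever the cover number is. The identity in Claim 9 detects a change at a single point without locating a subcube around that point on which $h$ simplifies. Relevance queries have to locate such a subcube, and doing so exposes a set cover.

## 8 Conclusions

Decision trees can be identified with polynomially many relevance and membership queries. Under ETH, the time needed in this model lies between $2^{\log^{1+c}(n+s)}$ and $2^{O(\log^2(n+s))}$. Subcube sums reduce it to a polynomial, without randomization or equivalence queries. The construction behind the lower bound also gives conditional inapproximability of tree minimization within $M^{1-\varepsilon}$, and a conditional superpolynomial bound for PAC learning of trees by trees with queries.

We have not determined the exponent between $1+c$ and 2. Stronger hardness results for set cover would improve it directly through Lemma 1. Our PAC lower bound uses a non-uniform distribution and inverse polynomial accuracy. It does not address the uniform distribution, for which an almost polynomial algorithm is known [3].
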